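# An Exact Smoothing Threshold for Single Funnel Control with Full-Rank Output Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single funnel method merges several time-varying output constraints into one scalar, using a log-sum-exp function with parameter $\nu$, and applies a gradient feedback. Its guarantee assumes that every critical point of this scalar is a global maximizer. We ask for which output maps and which $\nu$ this holds whatever the constraint bounds are. For coercive constraints on a $\mathcal C^2$ output map whose Jacobian has full column rank, the answer is $\nu\ge\nu^*$. The threshold $\nu^*\in[0,\infty]$ has an explicit formula in the first two derivatives of the map. On fully actuated first-order plants with positive definite input gain, the same inequality is necessary and sufficient for the feedback to succeed for all uniformly feasible bounds. Below the threshold, if the outputs with two-sided bounds form an injective immersion, some uniformly feasible periodic bounds leave no continuous trajectory in the smoothed set. If the maximal minors of the Jacobian have constant signs, a truncated replacement for log-sum-exp removes the threshold. For two-sided constraints, a minor that vanishes anywhere permits an arbitrarily $\mathcal C^1$-small change of the map after which some uniformly feasible bounds defeat every controller.

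## I. Introduction

Funnel control [1] and prescribed performance control [2] keep the outputs of an uncertain system between time-varying bounds. Their usual designs treat as many independent outputs as there are inputs. With more outputs the constraints become coupled, and correcting one of them may violate another.

Building on [3], Mehdifar, Lindemann, Bechlioulis and Dimarogonas [4] handle coupled constraints by forming a smooth minimum $\alpha$ of all constraint margins and imposing one funnel on $\alpha$. They extend the method to high-order plants in [5]. The same smooth minimum is used to compose control barrier functions [6]. The guarantee in [4] assumes that $-\alpha$ is *invex*, meaning that all critical points of $\alpha$ are global maximizers. Lemma 3 of [4] verifies this in two cases: all margins are concave, or there are $n$ two-sided constraints whose outputs form a diffeomorphism of $\mathbb R^n$. Neither case allows a nonlinear two-sided constraint to be coupled with others.

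In applications the output map is usually fixed, while the bounds change with time and with the task. This suggests a question: *for which output maps, and which values of the smoothing parameter $\nu$, does a single funnel work for all feasible bounds?*

For coercive constraints on a full-rank output map, we show that it works exactly when $\nu$ is at least an explicit threshold $\nu^*$ (Theorem 1). If the two-sided outputs form an injective immersion, then below $\nu^*$ no controller can keep the single funnel for all feasible bounds (Theorem 2). When all constraints are two-sided, full rank is itself necessary, and the maps that work for every $\nu$ are exactly the compositions of the two cases in [4] (Theorem 3).

The threshold can be infinite, so we also ask when the smoothing is to blame. If the maximal minors of the Jacobian have constant signs, another closed-form scalar works for all bounds with a known positive margin (Theorem 4). For two-sided constraints, nonvanishing of these minors is necessary if solvability is to survive small perturbations of the map (Theorem 5).

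Several earlier ideas are related. That exponentiation can convexify a function goes back to $r$-convexity [7]. In multiobjective optimization, a large exponent convexifies a Pareto front under regularity conditions [8], and second-order tests decide which Pareto points a scalarization captures locally [9]. Those results concern efficient points, whereas a gradient feedback can be trapped at any critical point. Invexity of all nonnegative combinations of given functions is equivalent to the existence of a common invexity kernel [10], which is a global condition on pairs of points. Our test is pointwise. The proofs of Theorems 2 and 3 borrow ideas from Chebyshev sets [11], tight immersions [12] and sets of positive reach [13], [14]. Sign conditions on minors are familiar from global injectivity theory [15], [16].

## II. Problem Formulation

As in [4], consider

$$\dot x=f(x)+g(x)u+d(t),\qquad y=h(x),\tag{1}$$

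with $x,u\in\mathbb R^n$ and $y\in\mathbb R^m$. The unknown maps $f,g$ are locally Lipschitz, $g(x)+g(x)^\top$ is positive definite for every $x$, and $d$ is bounded and piecewise continuous. The map $h$ is $\mathcal C^2$, with Jacobian $J(x)\in\mathbb R^{m\times n}$.

The first $p$ outputs, collected in $h_f$, have two-sided (funnel) constraints $\underline\rho_j(t)<h_j(x)<\bar\rho_j(t)$. Each remaining output has one bound. We write the resulting $N=m+p$ inequalities as

$$\psi_i(b,x):=\chi_i(x)-b_i>0,\qquad i=1,\dots,N.\tag{2}$$

Here $\chi_{2j-1}=h_j$ and $\chi_{2j}=-h_j$ for $j\le p$, and the other $\chi_i$ are the one-sided outputs with the appropriate signs. The vector $b=b(t)\in\mathbb R^N$ holds the signed bounds. For $\nu>0$ let

$$\bar\alpha(b,x):=\min_i\psi_i(b,x),\qquad \alpha(b,x):=-\frac1\nu\ln\sum_{i=1}^Ne^{-\nu\psi_i(b,x)}\le\bar\alpha(b,x).$$

**Assumption 1.** $\min_i\chi_i(x)\to-\infty$ as $\|x\|\to\infty$.

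**Assumption 2.** $\operatorname{rank}J(x)=n$ for all $x$.

Assumption 1 is the coercivity assumption of [4]. It implies that $h$ is proper, and that $\bar\alpha$ and $\alpha$ attain their maxima $\bar\alpha_{\rm opt}(b)$ and $\alpha_{\rm opt}(b)$ over $x$. Both maxima are Lipschitz in $b$.

A *specification* is a bounded $\mathcal C^1$ function $b(t)$ with bounded derivative, and $\mathcal B$ denotes the closure of its range. It is *$\alpha$-feasible* if $\inf_t\alpha_{\rm opt}(b(t))>0$, which is the feasibility assumption of [4]. It *has margin* $\delta>0$ if $\bar\alpha_{\rm opt}(b(t))\ge\delta$ for all $t$.

A *consolidation* is a $\mathcal C^2$ function $a(b,x)$ such that $a>0$ implies (2), and whose superlevel sets are compact when $b$ is restricted to a compact set. Under Assumption 1, $\alpha$ is a consolidation. The single funnel law for $a=a(b(t),x)$ is

$$u=-k\nabla_xV,\qquad V=\frac12\ln^2\frac{a-\rho(t)}{\bar\rho-a}.\tag{3}$$

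A *design* consists of constants $k,T>0$, a constant $\bar\rho>\max_{\mathcal B\times\mathbb R^n}a$, and a nondecreasing $\mathcal C^1$ function $\rho$ with $\rho(0)=\rho_0<a(b(0),x(0))$ and $\rho=0$ on $[T,\infty)$. For $a=\alpha$, (3) is the law of [4].

The law *succeeds* if the closed-loop solution exists for all $t\ge0$, satisfies $\rho(t)<a<\bar\rho$, and has bounded state and input. The constraints (2) then hold for all $t\ge T$.

## III. Main Results

### A. The Smoothing Threshold

The following form of [4, Theorem 1] reduces success to a statement about critical points.

**Lemma 1.** Let $a$ be a consolidation. If $\nabla_xa(b,x)\ne0$ whenever $b\in\mathcal B$ and $\rho_0\le a(b,x)\le0$, then (3) succeeds.

*Proof:* See Appendix A.

Let $\Lambda(x)$ be the set of positive weights that balance the constraint gradients at $x$:

$$\Lambda(x):=\Big\{\lambda\in\mathbb R^N_{>0}\ \Big|\ \sum_i\lambda_i\nabla\chi_i(x)=0\Big\}.$$

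The *smoothing threshold* $\nu^*$ is the least $\nu\ge0$ such that

$$\sum_i\lambda_i\nabla^2\chi_i(x)\ \preceq\ \nu\sum_i\lambda_i\nabla\chi_i(x)\nabla\chi_i(x)^\top\quad\text{for all }x\text{ and }\lambda\in\Lambda(x).\tag{4}$$

If there is no such $\nu$, then $\nu^*=\infty$. The threshold depends only on $h$ and on the types of the constraints.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent for each $\nu>0$:

- **(a)** $\nu\ge\nu^*$.
- **(b)** $-\alpha(b,\cdot)$ is invex for every $b$ with $\alpha_{\rm opt}(b)>0$.
- **(c)** The law (3) with $a=\alpha$ succeeds for every plant (1) with output map $h$, every $\alpha$-feasible specification, every initial state and every design.

*Proof:* See Appendix B.

**Remark 1.** Inequality (4) is linear in $\lambda$. Where $\Lambda(x)$ is nonempty, it suffices to test the finitely many extreme rays of its closure, each of which involves at most $n+1$ constraints. If all $\chi_i$ are concave, then $\nu^*=0$.

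**Remark 2.** If $p=m$, then (4) is equivalent to

$$\sum_j\gamma_j\nabla^2h_j(x)\ \preceq\ \nu\sum_j|\gamma_j|\,\nabla h_j(x)\nabla h_j(x)^\top\quad\text{for all }x\text{ and }\gamma\in\ker J(x)^\top.\tag{5}$$

To obtain (4) from (5), put $\gamma_j=\lambda_{2j-1}-\lambda_{2j}$. For the converse, let $s\downarrow0$ in

$$\lambda_{2j-1}=\max(\gamma_j,0)+s,\qquad\lambda_{2j}=\max(-\gamma_j,0)+s.\tag{6}$$

A violation of (4) directly yields only a non-maximal critical point, which another controller might avoid. When the funnel outputs determine the state, the failure is more serious.

**Theorem 2.** Let Assumption 1 hold, and let $h_f$ be injective with Jacobian of rank $n$ everywhere. If $0<\nu<\nu^*$, then:

- **(i)** The set $\{x\mid\alpha(b,x)>0\}$ is disconnected for some $b$.
- **(ii)** There is a smooth periodic $\alpha$-feasible specification for which no continuous path satisfies $\alpha(b(t),x(t))\ge0$ over a whole period. Only the bounds of one funnel vary. Their variation can be arbitrarily small, and the period is arbitrary.

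*Proof:* See Appendix C.

Theorem 2 concerns the smoothed set. The original constraints may still be enforceable, as Theorem 4 will show.

### B. Funnel Constraints Only

When all constraints are two-sided, Assumption 2 need not be imposed in advance.

**Theorem 3.** Let $p=m$ and let Assumption 1 hold.

- **(i)** Property (b) holds for a given $\nu>0$ if and only if Assumption 2 and (5) hold. In that case $h$ is injective.
- **(ii)** Property (b) holds for every $\nu>0$ if and only if $h=A\Phi+c$, where $A\in\mathbb R^{m\times n}$ has rank $n$, $c\in\mathbb R^m$, and $\Phi$ is a $\mathcal C^2$ diffeomorphism of $\mathbb R^n$.

*Proof:* See Appendix D.

**Remark 3.** For funnel constraints, the two cases of [4, Lemma 3] are $\Phi=\mathrm{id}$ and $A=I$. Any sufficient condition that goes beyond their composition must therefore involve $\nu$ or the bounds.

### C. Output Maps with Minors of Constant Sign

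**Assumption 3.** Each $n\times n$ minor of $J$ is everywhere positive, everywhere negative, or identically zero.

The next lemma says that constraints which block each other to first order at one point cannot all be improved at any other point.

**Lemma 2.** Let Assumptions 1–3 hold. Suppose that $\lambda\in\mathbb R^N_{\ge0}$ is nonzero and $\sum_i\lambda_i\nabla\chi_i(x)=0$. Then for every $z$ there is an $i$ with $\lambda_i>0$ and $\chi_i(z)\le\chi_i(x)$.

*Proof:* See Appendix E.

Log-sum-exp gives positive weight to every constraint, including those satisfied by a wide margin. An exterior penalty does not. For $\delta>0$ define

$$\tilde\alpha(b,x):=1-\sum_{i=1}^N\max\{0,\,1-\psi_i(b,x)/\delta\}^3.\tag{7}$$

Under Assumption 1 this is a consolidation. Also let $\kappa(x)$ be the ratio of the largest to the smallest absolute value among the nonzero $n\times n$ minors of $J(x)$.

**Theorem 4.** Let Assumptions 1–3 hold, and consider any plant (1), any initial state, and any specification with margin $\delta$.

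- **(i)** The function $-\tilde\alpha(b,\cdot)$ is invex for all $b\in\mathcal B$, and (3) with $a=\tilde\alpha$ succeeds for every design.
- **(ii)** Every critical point $x$ of $\alpha(b,\cdot)$ satisfies
$$\alpha(b,x)\ge\bar\alpha_{\rm opt}(b)-\nu^{-1}\ln\big(N^2\kappa(x)\big).$$
Hence (3) with $a=\alpha$ succeeds if $\nu>\delta^{-1}\ln(N^2\max_X\kappa)$, where $X$ is the compact set $\{x\mid\bar\alpha(b,x)\ge\rho_0\text{ for some }b\in\mathcal B\}$.

*Proof:* See Appendix F.

Part (i) needs only a lower bound on the margin. Part (ii) shows that the original law can be used below $\nu^*$ when the margin is large enough. The following converse concerns the original constraints and involves no smoothing.

**Theorem 5.** Let $p=m$, let Assumptions 1 and 2 hold, and suppose that an $n\times n$ minor of $J$ vanishes at $z_0$. For every $\varepsilon>0$ there is a $\mathcal C^2$ map $\hat h$, equal to $h$ outside the $\varepsilon$-ball about $z_0$ and with $\|\hat h-h\|_{\mathcal C^1}<\varepsilon$, that has the following property. For some smooth periodic specification on $\hat h$ with positive margin, no continuous path satisfies the constraints over a whole period.

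*Proof:* See Appendix G.

**Remark 4.** Nowhere-vanishing minors remain so under sufficiently $\mathcal C^1$-small perturbations supported in a given ball. Thus, for $p=m$ and under Assumptions 1 and 2, enforceability of all specifications with positive margin is robust to such perturbations if and only if no $n\times n$ minor of $J$ has a zero.

## IV. Illustrative Examples

**Example 1.** Place funnels on all three components of

$$h(x)=(x_1,\ x_2,\ \varphi(x)),\qquad\varphi(x)=e^{\beta x_1}+e^{\beta x_2},\quad\beta>0.$$

Neither case of [4, Lemma 3] applies. The kernel of $J^\top$ is spanned by $(-\partial_1\varphi,-\partial_2\varphi,1)$. With $P=\operatorname{diag}(\partial_1\varphi,\partial_2\varphi)$, condition (5) reads

$$\pm\beta P\preceq\nu\,(P+\nabla\varphi\nabla\varphi^\top).$$

This holds for $\nu\ge\beta$, and fails on $\nabla\varphi^\perp$ for $\nu<\beta$. Hence $\nu^*=\beta$.

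For a concrete loss of invexity, take $\beta=4$, $\nu=2$ and

$$-\tfrac12\ln15<x_j<\tfrac12\ln3\quad(j=1,2),\qquad 2-\tfrac12\ln\tfrac{15}2<\varphi<2+\tfrac12\ln15.$$

At the origin, $(e^{-\nu\psi_i})_i=\frac1{15}(1,5,1,5,2,1)$, so $\alpha=0$ and $\nabla_x\alpha=0$. The Hessian of $\alpha$ has eigenvalues $4/15$ and $-188/15$. The smoothed set is therefore pinched at a point where every original constraint holds with margin at least $\frac12\ln3$. The minors are $1$, $\partial_2\varphi$ and $-\partial_1\varphi$, so Theorem 4 applies for every $\beta$.

**Example 2.** For $n=1$ and funnels on $h(x)=(x,\varphi(x))$ with $\varphi'>0$,

$$\nu^*=\sup_x\frac{|\varphi''|}{\varphi'(1+\varphi')}.$$

This gives $\nu^*=2$ for $\varphi=\tanh$ and $\nu^*=\infty$ for $\varphi=\operatorname{erf}$. In the second case Theorem 2 applies for every $\nu$, although the original constraint set is always an interval. The consolidation (7) handles both maps.

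**Example 3.** The map $h(x)=(x_1,\ x_2-x_1,\ 0.3x_1^2+x_2)$ of [4, Example 1] has $\nu^*=0$ for the constraint types used there. Now place funnels on all three outputs. At $x_1=-5/3$, take $\gamma=(0,-1,1)$ and evaluate (5) on the vector $(1,1)$. The result is $0.6\le0$, so $\nu^*=\infty$.

Here the difficulty lies in the constraints themselves. Narrow funnels about $h_2=h_3=0$ and a wide funnel on $h_1$ leave two components, near $(0,0)$ and $(-10/3,-10/3)$.

## V. Conclusions

For coercive constraints on a full-rank output map, a pointwise matrix inequality determines exactly which smoothing parameters make the single funnel law work for all uniformly feasible bounds. Under constant signs of the maximal minors, a truncated consolidation removes this restriction.

Two cases remain open. The first is the characterization for rank-deficient maps with one-sided constraints. The second is enforceability of the original constraints, for the unperturbed map, when $\nu^*=\infty$ and a minor vanishes somewhere but not identically.

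## Appendix A: Proof of Lemma 1

The set $Z=\{(b,x)\mid b\in\mathcal B,\ a(b,x)\ge\rho_0\}$ is compact, and $a>0$ at all of its points where $\nabla_xa=0$. Hence there are $\varepsilon,\sigma>0$ with $\|\nabla_xa\|\ge\sigma$ on $Z\cap\{a\le\varepsilon\}$.

Put $e=a-\rho(t)$. On $\{e>0\}$ the closed loop is locally Lipschitz in $x$, so it has a unique maximal solution, and $(b(t),x(t))\in Z$ along it. The law is $u=\mu\nabla_xa$, where

$$\mu=k\Big(\frac1e+\frac1{\bar\rho-a}\Big)\ln\frac{\bar\rho-a}{e}.$$

On $Z$, the quantity $\bar\rho-a$ lies between positive constants. Thus $\mu\to\infty$ uniformly as $e\downarrow0$.

If $e\le\varepsilon$, then $a\le\varepsilon$, because $\rho\le0$. By compactness there are $c_1,c_2>0$ such that $\dot e\ge c_1\sigma^2\mu-c_2$ almost everywhere that $e\le\varepsilon$ and $\mu\ge0$. So there is $e_0>0$ with $\dot e>0$ for $e\le e_0$, and $e(t)\ge\min\{e(0),e_0\}$. The solution is therefore global, with bounded state and input. ∎

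## Appendix B: Proof of Theorem 1

Since $\alpha(b-s\mathbf 1,x)=\alpha(b,x)+s$, property (b) is equivalent to invexity for *all* $b\in\mathbb R^N$. Put $w_i=e^{\nu b_i}$ and

$$F_w(x):=\sum_iw_ie^{-\nu\chi_i(x)}=e^{-\nu\alpha(b,x)}.$$

Each $F_w$ is coercive. Property (b) says that, for every $w\in\mathbb R^N_{>0}$, all critical points of $F_w$ are global minimizers.

A point $x$ is critical for $F_w$ exactly when the vector with entries $\lambda_i=w_ie^{-\nu\chi_i(x)}$ belongs to $\Lambda(x)$. Every pair $(x,\lambda)$ with $\lambda\in\Lambda(x)$ arises from some $w$. Therefore, without any rank assumption, (b) is equivalent to

$$\sum_i\lambda_i\big(e^{-\nu(\chi_i(z)-\chi_i(x))}-1\big)\ge0\quad\text{for all }x,z\text{ and }\lambda\in\Lambda(x).\tag{8}$$

Moreover,

$$\nabla^2F_w(x)=\nu\sum_i\lambda_i\big(\nu\nabla\chi_i\nabla\chi_i^\top-\nabla^2\chi_i\big).\tag{9}$$

**(b)⇒(a).** At a minimizer, (9) is positive semidefinite. This is (4).

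**(a)⇒(b).** First let $\nu>\nu^*$. By Assumption 2, $\sum_i\lambda_i\nabla\chi_i\nabla\chi_i^\top$ is positive definite. Hence (9) is positive definite at every critical point of $F_w$.

All critical points are thus isolated, asymptotically stable equilibria of $\dot x=-\nabla F_w(x)$. By coercivity, every trajectory converges to one of them. Their basins are disjoint open sets covering the connected space $\mathbb R^n$. So there is only one critical point, and it is the global minimizer.

This proves (8) for all $\nu>\nu^*$. Since $\Lambda(x)$ does not depend on $\nu$, (8) extends to $\nu=\nu^*$ by continuity.

**(b)⇒(c).** For an $\alpha$-feasible specification, $\alpha_{\rm opt}>0$ on $\mathcal B$. All critical values are therefore positive, and Lemma 1 applies.

**(c)⇒(b).** Suppose $\bar x$ is a non-maximal critical point of $\alpha(b,\cdot)$. Shift $b$ along $\mathbf 1$ so that $\alpha(b,\bar x)<0<\alpha_{\rm opt}(b)$. Take this constant specification, the plant $\dot x=u$, and $x(0)=\bar x$. The unique solution stays at $\bar x$ until $\rho(t)$ reaches $\alpha(b,\bar x)$, so the law fails. ∎

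## Appendix C: Proof of Theorem 2

The hypothesis on $h_f$ implies Assumption 2.

**Step 1: some $F_w$ has two global minimizers.** Suppose instead that every $F_w$ has a unique minimizer $x^*(w)$. The minimizers are bounded as $w$ ranges over a compact subset of $\mathbb R^N_{>0}$, so uniqueness makes $x^*$ continuous. Let

$$\mathcal M=\{(x,w)\in\mathbb R^n\times\mathbb R^N_{>0}\mid\nabla F_w(x)=0\}.$$

The derivative of $\nabla F_w(x)$ with respect to $w$ has rank $n$. Thus $\mathcal M$ is a $\mathcal C^1$ manifold of dimension $N$, without boundary.

To see that $\mathcal M$ is connected, let $J_f$ be the Jacobian of $h_f$ and put

$$\gamma(x)=-J_f(J_f^\top J_f)^{-1}\sum_{i>2p}\nabla\chi_i(x).$$

Define $\lambda(x)$ by (6) with $s=1$ for the first $2p$ entries, and by $\lambda_i=1$ for $i>2p$. Then $\lambda(x)\in\Lambda(x)$ depends continuously on $x$. Hence the projection $\mathcal M\to\mathbb R^n$ has a continuous section. Its fibers are convex, so $\mathcal M$ is path connected.

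The map $w\mapsto(x^*(w),w)$ is a continuous injection from $\mathbb R^N_{>0}$ to $\mathcal M$. By invariance of domain, a continuous injection between boundaryless manifolds of equal dimension has open image. The image is also closed, being the graph of $x^*$, so it is all of $\mathcal M$. Every critical point is then a global minimizer, which contradicts Theorem 1.

**Step 2: separating the minimizers.** Let $F=F_w$ attain its minimum $F_0>0$ at distinct points $x_-,x_+$. Since $h_f$ is injective, we may label them so that $h_j(x_-)<h_j(x_+)$ for some $j\le p$. Let $c$ be the midpoint of these values and put $s(x)=\nu(h_j(x)-c)$. Then $s(x_\pm)=\pm s_0$ with $s_0>0$. For $\theta\in[-1,1]$ define

$$G_\theta=\cosh s+\theta\sinh s,\qquad F^\theta=F-\varepsilon G_\theta,\qquad \ell=F_0-\tfrac\varepsilon2(1+\cosh s_0).$$

The functions $e^{-s}$ and $e^{s}$ are constant multiples of $e^{-\nu\chi_{2j-1}}$ and $e^{-\nu\chi_{2j}}$. For small $\varepsilon>0$ we therefore have $\ell>0$ and $F^\theta/\ell=F_{w(\theta)}$, with smooth positive weights $w(\theta)$. Only the two weights of funnel $j$ depend on $\theta$, and they vary by $O(\varepsilon)$. For the corresponding bounds,

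$$\alpha=-\nu^{-1}\ln(F^\theta/\ell).$$

For each $\theta$, one of $x_\pm$ has $G_\theta\ge\cosh s_0$. At that point $F^\theta\le F_0-\varepsilon\cosh s_0<\ell$. Hence $\alpha_{\rm opt}$ has a positive lower bound independent of $\theta$.

Conversely, $\alpha\ge0$ and $F\ge F_0$ imply $G_\theta\ge\frac12(1+\cosh s_0)>1$. This excludes $s=0$ for every $\theta$. It forces $s>0$ when $\theta=1$, and $s<0$ when $\theta=-1$.

At $\theta=0$ both $x_-$ and $x_+$ have $\alpha>0$, which proves (i). For (ii), take $\theta=\cos\omega t$. Over one period, an admissible continuous path would take both signs of $s$ without meeting $s=0$, which is impossible. ∎

## Appendix D: Proof of Theorem 3

**(i)** By Theorem 1 and Remark 2, it remains to show that (b) forces full rank and injectivity.

**Step 1: a quadratic estimate.** Let $\gamma\in\ker J(x)^\top$ and $\Delta=h(z)-h(x)$. Substituting (6) in (8) and letting $s\downarrow0$ gives

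$$\sum_j|\gamma_j|\big(e^{-\nu\operatorname{sgn}(\gamma_j)\Delta_j}-1\big)\ge0.$$

If $\nu\|\Delta\|\le1$, use $e^{-r}-1\le-r+r^2$ for $|r|\le1$, and apply the result to both $\gamma$ and $-\gamma$. This yields

$$|\gamma^\top\Delta|\le\nu\|\gamma\|\,\|\Delta\|^2.\tag{10}$$

If $\nu\|\Delta\|>1$, then (10) follows from the Cauchy–Schwarz inequality.

**Step 2: the rank is constant.** For a unit vector $v\in\mathbb R^m$ and $K>0$, set

$$W(x,v,K):=\max_z\big(v^\top\Delta-K\|\Delta\|^2\big)=\frac1{4K}-K\operatorname{dist}\Big(h(x)+\frac v{2K},\,h(\mathbb R^n)\Big)^2.$$

The maximum exists because $h$ is proper. The function $W$ is continuous, nonnegative, and convex in $K$.

At a maximizer $z$, the vector $\gamma=v-2K\Delta$ lies in $\ker J(z)^\top$, and $\|\gamma\|^2=1-4KW\le1$. Applying (10) at $z$ gives

$$W=\gamma^\top\Delta+K\|\Delta\|^2\le(K+\nu)\|\Delta\|^2.$$

Wherever $W$ is differentiable in $K$, we have $\partial_KW=-\|\Delta\|^2$. Hence $(K+\nu)W$ is nonincreasing in $K$.

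If $v=J(x)\xi$, the trial point $z=x+\xi/(2K)$ gives $W\ge1/(4K)+o(1/K)$ as $K\to\infty$. Together with (10), this shows that

$$W(x,v,\nu)\ge\frac1{8\nu}\ \text{ if }v\in\operatorname{im}J(x),\qquad W(x,v,\nu)=0\ \text{ if }v\perp\operatorname{im}J(x).\tag{11}$$

Rank is lower semicontinuous. If it were not locally constant at $x$, there would be points $x_l\to x$ of larger rank, and unit vectors $v_l\in\operatorname{im}J(x_l)$ orthogonal to $\operatorname{im}J(x)$. A convergent subsequence would contradict (11) and the continuity of $W$. So $J$ has a constant rank $r$.

**Step 3: each fiber is a point.** By the constant rank theorem, $S=h^{-1}(h(x))$ is a compact submanifold of dimension $n-r$, without boundary. It is a retract of some neighborhood $U$. It is also the set of minimizers of

$$F(z)=\sum_j\cosh\nu\big(h_j(z)-h_j(x)\big).$$

This function is one of the $F_w$, so by (b) it has no other critical points.

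Take a closed ball containing $S$. The flow of $-\nabla F$ fixes $S$ and, by coercivity, maps this ball into $U$ in finite time. Thus $S$ is a retract of a ball and is contractible. A compact boundaryless manifold of positive dimension has nonzero top homology modulo 2, so $S$ is a single point. Hence $r=n$ and $h$ is injective.

**(ii)** Suppose (b) holds for all $\nu>0$. By (i), $J$ has rank $n$. Letting $\nu\downarrow0$ in (5) for $\pm\gamma$ gives $\sum_j\gamma_j\nabla^2h_j=0$ for all $\gamma\in\ker J^\top$. Thus every second derivative of $h$ lies in $\operatorname{im}J$.

Along any line we then have $\dot J=JC$ for a continuous matrix function $C$, so $\operatorname{im}J$ is constant. Let the columns of $A$ be a basis of this space. Then $h=A\Phi+h(0)$, where $\Phi$ is a proper local diffeomorphism of $\mathbb R^n$. By Hadamard's theorem, such a map is a diffeomorphism.

Conversely, if $h=A\Phi+c$, then $\ker J^\top=\ker A^\top$, and $\gamma^\top h$ is constant for each $\gamma$ in this space. So (5) holds with $\nu=0$. ∎

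## Appendix E: Proof of Lemma 2

Let $J_\chi$ be the Jacobian of $\chi=(\chi_1,\dots,\chi_N)$. Each of its $n\times n$ minors is identically zero or, up to a fixed sign, a minor of $J$.

Fix a positive diagonal matrix $D$, and put $A=J_\chi(x)$ and $B=DJ_\chi(y)$ for $y\in\mathbb R^n$. For an $n$-element index set $I$, write $A_I$ for the corresponding rows and $E_I:\mathbb R^n\to\mathbb R^N$ for the coordinate inclusion. The Cauchy–Binet formula gives

$$\det(A^\top B)=\sum_I\det A_I\det B_I.$$

By Assumptions 2 and 3, all terms are nonnegative and at least one is positive. Also, $\det A_I=0$ implies $\det B_I=0$. Differentiating the Cauchy–Binet identity with respect to the entries of $A$ therefore gives

$$B(A^\top B)^{-1}=\sum_{I:\,\det A_I\ne0}\frac{\det A_I\det B_I}{\det(A^\top B)}\,E_IA_I^{-\top}.$$

This is a two-matrix form of a known least squares identity [17]. The right side is a convex combination, so

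$$\|B(A^\top B)^{-1}\|\le K:=\max_{I:\,\det A_I\ne0}\|A_I^{-1}\|,$$

independently of $y$ and $D$.

The map $G=A^\top D\chi$ has Jacobian $A^\top B$, so it is a local diffeomorphism. For $v\in\mathbb R^n$, solve

$$y'(s)=\big(A^\top DJ_\chi(y(s))\big)^{-1}v,\qquad y(0)=x.$$

Along the solution, $D\chi$ moves with speed at most $K\|v\|$. Since $D\chi$ is proper, the solution exists on $[0,1]$. Put $\Psi(v)=y(1)$. Then $\Psi$ is continuous and $G(\Psi(v))=G(x)+v$.

The image of $\Psi$ is open, because $G$ is a local diffeomorphism. It also equals the closed set $\{z\mid\Psi(G(z)-G(x))=z\}$. Hence it is all of $\mathbb R^n$. For every $z$, with $\Delta=\chi(z)-\chi(x)$, the speed bound now gives

$$\|D\Delta\|\le K\|A^\top D\Delta\|.\tag{12}$$

By continuity, (12) holds for all nonnegative diagonal $D$.

Suppose $\Delta_i>0$ whenever $\lambda_i>0$. Take $D_{ii}=\lambda_i/\Delta_i$ for these indices and $D_{ii}=0$ otherwise. Then (12) gives $\|\lambda\|\le K\|A^\top\lambda\|=0$, a contradiction. ∎

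## Appendix F: Proof of Theorem 4

**(i)** Fix $b\in\mathcal B$ and choose $z$ with $\psi_i(b,z)\ge\delta$ for all $i$. Then $\tilde\alpha(b,z)=1$, which is the largest possible value. We have

$$\nabla_x\tilde\alpha=\sum_i\lambda_i\nabla\chi_i,\qquad\lambda_i=3\delta^{-1}\max\{0,1-\psi_i/\delta\}^2.$$

Suppose $x$ is critical and $\tilde\alpha(b,x)<1$. Then $\lambda\ne0$, and $\psi_i(b,x)<\delta\le\psi_i(b,z)$ whenever $\lambda_i>0$. This contradicts Lemma 2. So every critical value equals $1$, and Lemma 1 applies.

**(ii)** At a critical point $x$, the weights $\lambda_i=e^{-\nu(\psi_i-\alpha)}$ sum to one and belong to $\Lambda(x)$. By Carathéodory's theorem, $\lambda$ is a sum of at most $N$ vectors on extreme rays of the cone $\{r\ge0\mid J_\chi(x)^\top r=0\}$. One of these vectors, $r$, has an entry of size at least $N^{-2}$.

The support of $r$ indexes a minimal linearly dependent set of gradients. Remove one of them, extend the rest to a basis using other gradients, and apply Cramer's rule. This shows that the nonzero entries of $r$ are proportional to absolute values of nonzero $n\times n$ minors. On the support of $r$ we therefore have $\lambda_i\ge r_i\ge1/(N^2\kappa(x))$, that is,

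$$\psi_i(b,x)\le\alpha(b,x)+\nu^{-1}\ln\big(N^2\kappa(x)\big).$$

Apply Lemma 2 to $r$ and a maximizer $z$ of $\bar\alpha(b,\cdot)$. For some $i$ in the support of $r$,

$$\bar\alpha_{\rm opt}(b)\le\psi_i(b,z)\le\psi_i(b,x).$$

This proves the estimate.

Finally, $\kappa$ is continuous by Assumption 3, and $X$ contains every $x$ with $\alpha(b,x)\ge\rho_0$ for some $b\in\mathcal B$. For the stated $\nu$, all critical points in $X$ have positive value, so Lemma 1 applies. ∎

## Appendix G: Proof of Theorem 5

Let the minor with row set $I$ vanish at $z_0$. Assumption 2 then implies $m>n$. Choose unit vectors $\xi\in\mathbb R^n$ and $v\in\mathbb R^m$, with $v$ supported on $I$, such that $J_I(z_0)\xi=0$ and $v^\top J(z_0)=0$.

For small $r>0$, put $z_1=z_0+r\xi/4$ and $q(x)=\|x-z_0\|^2\|x-z_1\|^2$. Let $\zeta$ be a rescaled smooth cutoff, equal to one on the $r/2$-ball about $z_0$ and supported in the $r$-ball. Define

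$$\hat h=h+\zeta\cdot\big(h(z_0)+J(z_0)(x-z_0)-h+c+\eta\,q\,v\big).$$

Choose first $r$, and then $\eta>0$ and $c\in\mathbb R^m$, small enough. The perturbation then has the required support and $\mathcal C^1$ size. Moreover, $\hat h$ is injective on the $r$-ball, since its Jacobian there is close to the injective matrix $J(z_0)$.

As $m>n$, the set $h(\mathbb R^n)$ has measure zero. We may therefore choose $c$ so that $y^0:=\hat h(z_0)\notin h(\mathbb R^n)$. Then $z_0$ is the only preimage of $y^0$ under $\hat h$. The vector $y^1:=\hat h(z_1)$ agrees with $y^0$ on $I$, and on the $r/2$-ball

$$v^\top(\hat h(x)-y^0)=\eta\,q(x).\tag{13}$$

Let $(s_1(t),s_2(t))$ be smooth and periodic, running along the segments $(0,0)\to(0,1)\to(1,1)$ and back, with a pause at each corner. Let funnel $j$ be the open $\tau$-neighborhood of the interval with endpoints $y^0_j+s_l(y^1_j-y^0_j)$, $l=1,2$. Its bounds are smooth because $s_1\le s_2$. At every time $s_1=0$ or $s_2=1$, so $z_0$ or $z_1$ satisfies the constraints with margin $\tau$.

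Let $U$ be the open $r/8$-ball about $z_0$. For small $\tau$, the constraint set has three properties:

1. At $(s_1,s_2)=(0,0)$ it lies in $U$, because $\hat h$ is proper and $y^0$ has only the preimage $z_0$.
2. It never meets $\partial U$. Indeed, $q$ has a positive minimum there, while the funnels indexed by $I$ bound the left side of (13) by $\sqrt n\,\tau$.
3. At $(s_1,s_2)=(1,1)$ it misses $\overline U$, because $\hat h\ne y^1$ on this compact set.

A continuous path satisfying the constraints over a whole period would have to cross $\partial U$, which property 2 excludes. ∎
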